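\documentclass[10pt,a4paper]{article}
\usepackage{indentfirst,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Lu}{\mathcal{L}^{\uparrow}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\tH}{t_{\rm H}}
\newcommand{\tP}{t_{\rm P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Weak activity spillover on dense regular networks: a sharp lower bound on the transition time in the Ising game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean time of transition between metastable equilibria is calculated, including its pre-exponential factor, for a low-temperature Ising game in which payoffs depend on the average choice while activity spills over along a dense regular undirected network. The spillover has exponential memory and is weaker than a threshold that does not depend on the network. It is proved that, in the limit of many agents, the acceleration relative to the Poisson game equals the ratio of equilibrium activities times an explicit function of the network spectrum. This gives a sharp lower bound on the transition time over all such networks. The bound is attained by the complete graph without loops, which is strictly faster than its equilibrium activity predicts. On regular graphs of sufficiently small positive density the same spillover slows the transition down by an arbitrarily large factor, although it makes every agent more active.
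\end{abstract}

\section{Introduction}

A population of agents making noisy binary choices under social influence behaves much like a mean-field ferromagnet \cite{Blume,Bouchaud}. At low noise it has two metastable equilibria and switches between them on an exponentially long timescale. Unlike spins, agents may also change how often they reconsider their choice. In the self-excited Ising game of Antonov, Leonidov and Semenov \cite{ALS21}, each strategy flip temporarily raises the activity of neighboring agents through a mechanism of Hawkes type \cite{Hawkes}.

The infinite time limit of this game was studied in \cite{ALS23} for an activity shared by all agents. There the spillover affects only the pre-exponential factor of the transition rate. It was conjectured, and checked numerically, that the acceleration equals the ratio $\tilde\lambda/\lambda_0$ of the equilibrium activity to the base activity, so that the rest of the transition trajectory plays no role. Other topologies were left open, and it was suggested that the same reduction might be generalized to multi-dimensional systems.

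For irreversible diffusions in a fixed dimension, the WKB analysis of \cite{MaierStein,BR} gives a prefactor containing an integral along the transition trajectory; see \cite{NonGibbs} for recent work on this formula. These works do not cover spillover on a general network, which has no closed description by a fixed number of variables. For reversible Glauber dynamics on dense random graphs, the transition time was found up to a factor of order one in \cite{BMP}, by methods that use the Gibbs measure. In the voter model, slower individual updates are known to be able to speed up collective ordering \cite{Stark}.

The present paper determines how far the acceleration $\tilde\lambda/\lambda_0$ can be improved by a choice of the spillover network. We keep the payoffs of \cite{ALS23} and let a weak spillover travel along an arbitrary dense regular undirected network. All these games have the same Poisson counterpart and the same equilibrium activity. Nevertheless, the acceleration is
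\[
\frac{\tilde\lambda}{\lambda_0}\exp\Big[-\sum_{k\ge2}F(\omega_k)+o(1)\Big],
\]
where $\omega_k$ are the nontrivial eigenvalues of the network and $F$ is an increasing, strictly convex function with $F(0)=0$ (Theorem~\ref{th:main}). For weak spillover this proves the conjectured formula in the model of \cite{ALS23} and shows that it does not extend to networks. The largest acceleration in this class is $e^{F'(0)}\tilde\lambda/\lambda_0$, while the slowdown is unbounded (Theorem~\ref{th:bound}).

The proof begins with an exact projection onto a birth--death chain, an idea known as projective dynamics \cite{KNR,Proj}. The main work is to calculate the projected rates to relative order $1/N$ in states of exponentially small probability, without knowing a stationary measure. Besides the projection we use two standard tools, the Doob transform and Riccati equations for Gaussian fluctuations.

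\section{Model}

There are $N$ agents with strategies $s_i=\pm1$. Let $n$ be the number of agents with $s_i=1$, which we call the level, and let $m=2n/N-1$. We write
\[
\theta=\tanh(\beta Jm),\qquad v=m-\theta,\qquad a=1-m\theta .
\]
Throughout, $\beta J>1$, so that $v$ vanishes at $m=0$ and $m=\pm m_0$ and is positive on $(-m_0,0)$. Agent $i$ flips at rate $\lambda_i(1-s_i\theta)/2$, with activity
\begin{equation}
\lambda_i=\lambda_0+\mu\sum_jW_{ij}x_j .
\end{equation}
The memory variable $x_j$ increases by one at each flip of agent $j$ and obeys $\dot x_j=-bx_j$ between flips. The spillover network $W=W^{(N)}$ is undirected, regular and dense:
\begin{equation}\label{eq:W}
W_{ij}=W_{ji},\qquad \sum_jW_{ij}=1,\qquad 0\le W_{ij}\le A/N ,
\end{equation}
where $A\ge1$ is arbitrary but independent of $N$. Its eigenvalues are $\omega_1=1$ and $\omega_2,\dots,\omega_N\in[-1,1]$. For a simple $d$-regular graph, $W$ is the adjacency matrix divided by $d$. The Hawkes Ising game of \cite{ALS23} has $W_{ij}=1/N$, and the Poisson Ising game has $\mu=0$.

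For every such $W$, the mean-field equilibria $m=\pm m_0$ have the activity
\begin{equation}
\tilde\lambda=\frac{\lambda_0}{1-\mu(1-m_0^2)/(2b)} .
\end{equation}
In the rescaled units of \cite{ALS23}, where $\mu=2$, this reads $\tilde\lambda/\lambda_0=b/(b-1+m_0^2)$.

The game starts from any configuration at the level $n_-=\lfloor N(1-m_0)/2\rfloor$, with all $x_j=(\tilde\lambda-\lambda_0)/\mu$. Let $T$ be the first time it reaches $n_+=N-n_-$. We denote the mean of $T$ by $\tH$, and its mean in the Poisson game by $\tP$.

\section{Transition between metastable equilibria}

\subsection{Transition time and the network spectrum}\label{sec:results}

Let $\mu\le b/6$. The ascending part of the transition trajectory is the solution of
\begin{equation}\label{eq:traj}
\dot m=\ell v,\qquad \dot\ell=b\lambda_0-(b-\mu a/2)\,\ell,\qquad t\in\mathbb R,
\end{equation}
with $m(-\infty)=-m_0$, $m(+\infty)=0$ and $\lambda_0\le\ell\le\lambda_0/(1-\mu/(2b))$.\footnote{We treat the jump process itself. The trajectory and the exponent $\mathcal S$ below therefore differ from those of the Fokker--Planck approximation used in \cite{ALS23}.} It exists and is unique up to a time shift. Indeed, in the time variable $\int\ell\,dt$ the first equation decouples, and the second contracts the stated interval into itself. We regard functions of $t$ also as functions of $m\in(-m_0,0)$.

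For complex $|\xi|\le b/3$, let $f_\xi$ be the solution on $\mathbb R$ of
\begin{equation}\label{eq:f}
\dot f=\tfrac12\ell|\theta|-(\ell+b)f+\xi\left(\tfrac12af-vf^2\right),\qquad |f|\le1 .
\end{equation}
Inverting $\partial_t+\ell+b$ turns \eqref{eq:f} into a contraction of the unit ball of bounded functions. Hence $f_\xi$ exists, is unique and is analytic in $\xi$. Since $\int v\,dt\le m_0/\lambda_0$, we can define
\begin{equation}\label{eq:F}
F(\omega)=\mu\omega\int_{-\infty}^{\infty}v\,f_{\mu\omega}\,dt .
\end{equation}

\begin{theorem}\label{th:main}
For any $\beta J>1$ and $\lambda_0,b>0$ there is $\mu_0>0$, depending only on these three numbers, with the following property. For fixed $0<\mu\le\mu_0$, any $A$ and any sequence of networks satisfying \eqref{eq:W},
\begin{equation}\label{eq:main}
\frac{\tP}{\tH}=\frac{\tilde\lambda}{\lambda_0}\exp\Big[-\sum_{k=2}^NF(\omega_k)+o(1)\Big],\qquad N\to\infty .
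\end{equation}
\end{theorem}

\begin{theorem}\label{th:bound}
The threshold $\mu_0$ can be chosen so that, under the same assumptions, $F'\ge c\mu$ and $F''\ge2c\mu^2$ on $[-1,1]$, where $c=c(\beta J,\lambda_0,b)>0$. Moreover,
\begin{equation}\label{eq:bound}
\frac{\tH}{\tP}\ge\frac{\lambda_0}{\tilde\lambda}\exp\Big[F'(0)(\tr W-1)+c\mu^2(\tr W^2-1)+o(1)\Big].
\end{equation}
In particular:
\begin{itemize}
\item[(i)] $\limsup\tP/\tH\le e^{F'(0)}\tilde\lambda/\lambda_0$. The ratio converges to this value if and only if $\tr W\to0$ and $\tr W^2\to1$, as is the case for the complete graph without loops.
\item[(ii)] For any simple $d$-regular graphs with $d/N\to p>0$,
\[
\liminf\frac{\tH}{\tP}\ge\frac{\lambda_0}{\tilde\lambda}\exp\Big[-F'(0)+c\mu^2\,\frac{1-p}{p}\Big].
\]
At fixed $\mu$ this exceeds any given number when $p$ is small enough.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:bound}, given Theorem~\ref{th:main}]
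Since $|\theta|$ decreases along the trajectory, \eqref{eq:f} gives
\begin{equation}\label{eq:f0}
\frac{\lambda_0|\theta|}{2(\lambda_0+b)}\le f_0\le\frac12 .
\end{equation}
The derivative $\varphi=\partial_\xi f_\xi|_{\xi=0}$ is the bounded solution of $\dot\varphi=-(\ell+b)\varphi+f_0(a/2-vf_0)$. Here
\[
a/2-vf_0\ge(a-v)/2=(1-m)(1+\theta)/2\ge(1-m_0)/2,
\]
so $\varphi$ is also at least a positive multiple of $|\theta|$. Thus the first two derivatives of $\xi\int vf_\xi\,dt$ at $\xi=0$ have positive lower bounds independent of $\mu$. This function is analytic and uniformly bounded for $|\xi|<b/3$, so by Cauchy's estimates such lower bounds persist for small real $\xi$. This proves the bounds on $F'$ and $F''$.

Consequently $c\mu^2\omega^2\le F(\omega)-F'(0)\omega\le C\mu^2\omega^2$. All the remaining claims follow from \eqref{eq:main} on summing over $k\ge2$. We use that $\tr W\ge0$ and $\tr W^2\ge1$, and that a simple $d$-regular graph has $\tr W=0$ and $\tr W^2=N/d$.
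\end{proof}

The limit of the spectral sum in \eqref{eq:main} is explicit in the following cases.
\begin{itemize}
\item For $W_{ij}=1/N$ it is $0$, which gives the formula of \cite{ALS23}.
\item For the complete graph without loops it is $-F'(0)$.
\item For $k$ equal groups, each with its own shared activity, it is $(k-1)F(1)$.
\item For simple regular graphs with $d/N\to p$ and $\max_{k\ge2}|\omega_k|\to0$, it is $-F'(0)+F''(0)(1-p)/(2p)$.
\end{itemize}
The first two cases differ only in whether an agent's own flips count toward that agent's activity, yet the difference can exceed the whole effect of the equilibrium activity. By \eqref{eq:f0},
\[
\liminf_{\mu\to0}\frac{F'(0)}{\ln(\tilde\lambda/\lambda_0)}\ge\frac{b}{b+\lambda_0}\cdot\frac{\ln\cosh(\beta Jm_0)}{\beta J(1-m_0^2)} .
\]
The last factor is about $1.69$ at the value $\beta J=1.5$ used in \cite{ALS23}, and it diverges as $\beta J\to\infty$.

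The rest of this section proves Theorem~\ref{th:main}. Positive constants $c,C$, and those in $O(\cdot)$, depend only on $\beta J,\lambda_0,b$. So do all smallness conditions on $\mu$. Constants $C_A$ and those in $O_A(\cdot)$ may also depend on $A$, and $N$ is large depending on $A$.

\subsection{Reduction to one-dimensional motion}

Let $B=W-\one\one^{\top}/N$, with eigenvalues $0,\omega_2,\dots,\omega_N$. By \eqref{eq:W},
\[
B\one=0,\qquad |B_{ij}|\le A/N,\qquad \sum_j|B_{ij}|\le2,\qquad |Be_i|^2\le A/N ,
\]
where $e_i$ are the coordinate vectors and $|\cdot|$ is the Euclidean norm. Products and scalar functions of vectors are taken coordinatewise, and a dot denotes the scalar product. Put
\[
\bar x=\frac1N\sum_jx_j,\quad \lambda=\lambda_0+\mu\bar x,\quad \sigma=s-m\one,\quad u=B\sigma,\quad z=Bx,\quad q=\sigma\cdot z .
\]
Then $\lambda_i=\lambda+\mu z_i\le A\lambda$ and $|q|\le\sum_i|z_i|\le2N\bar x$. The level moves by $\pm1$ at rate
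\begin{equation}\label{eq:rates}
\lambda p_n^\pm\mp\tfrac14(1\pm\theta)\mu q,\qquad p_n^\pm=\tfrac14N(1\mp m)(1\pm\theta).
\end{equation}
Note that $p_n^--p_n^+=Nv/2$ and $p_n^-+p_n^+=Na/2$.

Let $\LL$ be the generator of $(s,x)$, and let $\nu(\Phi)=\mathbb E\int_0^T\Phi\,dt$ be the occupation measure. For $0\le n<n_+$, let $\nu_n$ be its restriction to level $n$, and set
\[
\langle\Phi\rangle_n=\frac{\nu_n(\Phi)}{\nu_n(1)},\quad w_n=\nu_n(\lambda),\quad \rho_n=\frac{\mu\,\nu_n(q)}{w_n},\quad \hat p_n^\pm=p_n^\pm\mp\tfrac14(1\pm\theta)\rho_n .
\]

\begin{lemma}\label{lem:apriori}
We have $\tH<\infty$. For all $n<n_+$, $\langle\bar x\rangle_n\le C$ and hence $|\rho_n|\le C\mu N$.
\end{lemma}

\begin{proof}
The total flip rate is at most $N\lambda$, so $\LL e^{N\bar x}\le Ne^{N\bar x}(2\lambda_0-b\bar x/2)$. At fixed $N$ the process therefore returns to a bounded set in bounded mean time. From that set it reaches $n_+$ within unit time with probability bounded below. Hence $\tH<\infty$. With $x_*=8\lambda_0/b$, the same inequality and $\tH\ge1/(2N\lambda_0)$ give
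\begin{equation}\label{eq:tail}
\mathbb E\,e^{N\bar x(T)}+\tfrac14bN\,\nu(\bar xe^{N\bar x})\le4N\lambda_0e^{Nx_*}\tH .
\end{equation}

Put $\gamma=(1-\tanh\beta J)/2$ and $\Lambda=x_*+1+\ln(2e/\gamma)$. By \eqref{eq:tail},
\[
\tau:=\nu(\bar x\,1_{\bar x>\Lambda})\le Ce^{-N}(\gamma/2e)^N\tH .
\]
Take $\mu\Lambda\le\lambda_0$. Let $n,n'<n_+$ be neighboring levels, and let $j$ be the number of agents whose flip leads from $n$ to $n'$. Every such jump is followed by an exit from $n'$, so
\[
\lambda_0\gamma j\,\nu_n(1)\le Nw_{n'}\le N\big(2\lambda_0\nu_{n'}(1)+\mu\tau\big).
\]
Iterate this from the most occupied level. Along a monotone path the numbers $j$ are distinct, so the product of the $j/N$ is at least $N!/N^N\ge e^{-N}$. Thus $\nu_n(1)\ge(\gamma/2e)^N\tH/N-CN\tau\ge\tau$ for every $n$, and $\langle\bar x\rangle_n\le\Lambda+1$.
\end{proof}

The bound \eqref{eq:tail}, which also holds with $T$ replaced by any earlier stopping time, justifies Dynkin's formula $\mathbb E\Phi(T)-\Phi(0)=\nu(\LL\Phi)$ below. At fixed $N$, all our test functions grow at most like a polynomial times $e^{N\bar x/2}$.

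Counting the crossings of the edge $(n,n+1)$ before time $T$ gives the exact relation
\begin{equation}\label{eq:flux}
w_n\hat p_n^+-w_{n+1}\hat p_{n+1}^-=1_{n\ge n_-},\qquad 0\le n<n_+,
\end{equation}
where the second term is zero for $n=n_+-1$. Its solution is
\begin{equation}\label{eq:w}
w_n\hat p_n^+=\sum_{j=\max(n,n_-)}^{n_+-1}\ \prod_{l=n+1}^{j}\frac{\hat p_l^-}{\hat p_l^+}.
\end{equation}
The Poisson values $w_n^0$ are obtained by removing the hats, and $\sum_nw_n^0=\lambda_0\tP$.

The products $\pi_j=\prod_{l=n_-+1}^jp_l^-/p_l^+$ peak at $m=0$, where they equal $e^{N\mathcal S+O(1)}$ with
\[
\mathcal S=\int_{-m_0}^0(\operatorname{artanh}m-\beta Jm)\,dm>0 .
\]
Outside any neighborhood of $m=0$ they are exponentially smaller. Lemma~\ref{lem:apriori} and \eqref{eq:w} now give, for small $\mu$,
\begin{equation}\label{eq:crude}
\hat p_n^\pm\le N,\qquad \hat p_n^+\ge cN,\qquad \hat p_n^-\ge cN\ \ \text{if }n\ge n_-/2,\qquad w_{n_-}\ge e^{N\mathcal S/2}.
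\end{equation}

\subsection{Fluctuations at a fixed average choice}

We next improve the bound on $\rho_n$ from order $N$ to order one. Let $\Delta_i$ denote the increment caused by a flip of agent $i$. For numbers $\alpha(\pm1)\ge0$ define
\[
\LL^\alpha\Phi=\sum_ir_i\Delta_i\Phi-b\sum_jx_j\partial_{x_j}\Phi,\qquad r_i=\lambda_i\alpha(s_i).
\]
These operators appear when we multiply by a function $g$ of the level. Wherever $g_n>0$,
\begin{equation}\label{eq:doob}
\LL(g\Phi)=g\,\LL^\alpha\Phi+\Phi\,\LL g,\qquad \alpha(s)=\frac{1-s\theta}{2}\,\frac{g_{n-s}}{g_n}.
\end{equation}
With $\kappa=\alpha(-1)+\alpha(1)$ and $\eta=\alpha(-1)-\alpha(1)$ we have
\begin{equation}\label{eq:r}
r_i=\tfrac12(\lambda+\mu z_i)(\kappa-\eta s_i),\qquad -2s_ir_i=(\lambda+\mu z_i)(\eta-\kappa s_i).
\end{equation}
We call $\alpha$ admissible if $1/K\le\kappa\le K$. The constant $K=K(\beta J,\lambda_0,b)$ is chosen large enough for the two choices of $g$ made below.

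Let $G\ge0$ be a convex $C^2$ function that vanishes on $[0,x_1]$, with $G'=1$ on $[x_1+1,\infty)$ and $G''\le2$. Write $[y]=\sqrt{1+y^2}$ and
\[
\zeta=\tanh z,\qquad Y=\sum_i\ln\cosh z_i,\qquad q_1=\sigma\cdot u,\qquad q_2=\sigma\cdot\zeta .
\]
Using $\zeta$ and $Y$ in place of $z$ and $|z|^2$ is what makes $\mu_0$ independent of $A$. Define
\begin{align*}
R&=NG(\bar x)+|u|^2+Y+[q_1]+[q_2],\\
\Psi&=\varepsilon^2\big(NG(\bar x)+|u|^2\big)+\varepsilon^3Y+\varepsilon^4[q_1]+\varepsilon^5[q_2].
\end{align*}
Then $\varepsilon^5R\le\Psi\le\varepsilon^2R$ and $R\le CN(1+\bar x)$. For real $y$ we have
\begin{gather*}
\tfrac12\tanh^2y\le\ln\cosh y\le y\tanh y,\\
|y-\tanh y|+|y\cosh^{-2}y-\tanh y|\le C\ln\cosh y .
\end{gather*}
For $\mu(x_1+1)\le\lambda_0$ it follows that
\begin{equation}\label{eq:R}
|q|\le CR,\qquad |z|\le CR,\qquad \lambda\le2\lambda_0+\mu R/N .
\end{equation}

\begin{lemma}\label{lem:lyap}
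Choose $x_1$ large, then $\varepsilon$ small, then $\mu$ small, all independently of $A$. For every admissible $\alpha$ and every state,
\[
\LL^\alpha e^\Psi\le(C_A-cR)\,e^\Psi,\qquad \LL^\alpha e^{\Psi/2}\le\tfrac12(C_A-cR)\,e^{\Psi/2}.
\]
Also $|\Delta_i\Psi|\le1$ and $\sum_i(\Delta_i\Psi)^2\le CR$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\one^\perp$. A flip gives $\Delta_i\sigma=-2s_i\Pi e_i$ and $\Delta_iz=Be_i$. Up to errors $O_A(1/N)$,
\begin{align*}
\Delta_i|u|^2&=-4s_i(Bu)_i,& \Delta_iY&=(B\zeta)_i,\\
\Delta_iq_1&=-4s_iu_i,& \Delta_iq_2&=-2s_i(\Pi\zeta)_i+\big(u-B(\sigma\zeta^2)\big)_i .
\end{align*}
Put $S=|u|^2+Y$. Each vector $y$ appearing on the right satisfies $y\perp\one$, $|y|_\infty\le6$ and $|y|^2\le CS$. Also $0\le\Delta_i(NG)\le G'+1/N$ and $G'^2\le4G$. This proves the last two claims, and in fact $|\Delta_i\Psi|\le C_0\varepsilon^2$ with an absolute constant $C_0\ge1$. Take $x_1=8C_0K\lambda_0/b$.

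Suppose first that $\bar x>x_1+1$. The jumps contribute at most $2C_0\varepsilon^2KN\lambda$ to $e^{-\Psi}\LL^\alpha e^\Psi$. The decay of $x$ contributes at most $-\varepsilon^2bN\bar x-\varepsilon^3bY+C\varepsilon^5Y$. For small $\varepsilon$ and $\mu$ the sum is at most $-\varepsilon^2bN\bar x/2\le-cR$.

Now let $\bar x\le x_1+1$, so that $\lambda_0\le\lambda\le2\lambda_0$. We use $e^{y+y'}-1\le y+2y^2+y'+2y'^2$ to separate the increment of $\varepsilon^2NG$ from the rest. This term contributes at most
\[
2\varepsilon^2KN\lambda(G'+1/N)-\varepsilon^2bN\bar xG'\le C-\tfrac12\varepsilon^2bNG .
\]
For each of the vectors $y$ above, $\sum_i|z_iy_i|\le CS$. Hence \eqref{eq:r} gives $\sum_ir_iy_i^2\le CS$ and
\[
\sum_i(-2s_ir_i)y_i=-\lambda\kappa\,\sigma\cdot y+O(\mu S),\qquad \sum_ir_iy_i=-\tfrac12\lambda\eta\,\sigma\cdot y+O(\mu S).
\]
Therefore, up to errors $O_A(1)$,
\begin{align*}
\LL^\alpha|u|^2&=-2\lambda\kappa|u|^2+O(\mu S),& \LL^\alpha Y&=-b\,z\cdot\zeta-\tfrac12\lambda\eta\,u\cdot\zeta+O(\mu S),\\
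\LL^\alpha q_1&=-2\lambda\kappa q_1+O(\mu S),& \LL^\alpha q_2&=-(b+\lambda\kappa)q_2-\tfrac12\lambda\eta q_1+O(S).
\end{align*}
The function $[y]$ has its first two derivatives bounded by one, and $y[y]'\ge[y]-1$. The second-order terms, both from $[\,\cdot\,]$ and from the exponential, total at most $C\varepsilon^4S+C_A$. So the remaining contribution is at most
\begin{multline*}
C_A-c\varepsilon^2|u|^2+\varepsilon^3\big(C|u|^2-\tfrac12bY\big)-c\varepsilon^4[q_1]\\
+\varepsilon^5\big(C[q_1]-b[q_2]\big)+C(\varepsilon^4+\mu)S ,
\end{multline*}
with $c,C$ here independent of $\varepsilon$. Taking $\varepsilon$ and then $\mu$ small proves the first inequality. The second follows from $e^{y/2}-1\le(e^y-1)/2$.
\end{proof}

We now fix $\varepsilon$, small enough that also $\Psi(0)\le N\mathcal S/2$ and $\Psi\le N(1+\bar x)/2$. The next lemma turns Lemma~\ref{lem:lyap} into a bound on each separate level, however rarely that level is visited.

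\begin{lemma}\label{lem:moment}
For $n_-/2\le k<n_+$ we have $\langle e^\Psi\rangle_k\le C_A$. In particular, $|\rho_k|\le C_A$.
\end{lemma}

\begin{proof}
Let $\hat\LL$ be the birth--death generator with rates $\hat p_n^\pm$, and let $g$ solve
\[
(1-\hat\LL)g=1_{n=k}/w_k\quad(n<n_+),\qquad g_{n_+}=0 .
\]
Summation by parts with \eqref{eq:flux} gives $\sum_nw_ng_n+g_{n_-}=1$.

Up to a constant factor, $g_n$ is the discounted probability of reaching $k$ from $n$ before $n_+$. It is thus positive for $n<n_+$ and increasing for $n\le k$. The equation for $g$ gives $\hat p_n^\pm g_{n\pm1}\le(1+2N)g_n$. By \eqref{eq:crude}, all ratios of neighboring nonzero values of $g$ lie in $[1/C,C]$. So $\alpha$ in \eqref{eq:doob} is admissible. (At $n=0$ the value $\alpha(1)$ is irrelevant and we set it to zero.)

By \eqref{eq:rates}, $\LL g=\lambda\hat\LL g+O(\mu|q|+\lambda|\rho_n|)\,g$. From \eqref{eq:R} and Lemma~\ref{lem:apriori}, $|\rho_n|\le C\mu\min(\langle R\rangle_n,N)$, and hence
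\[
\lambda+\mu|q|+\lambda|\rho_n|\le C+C\mu\big(R+\langle R\rangle_n\big).
\]
Dynkin's formula for $ge^\Psi$ and Lemma~\ref{lem:lyap} now give
\[
\frac{\nu_k(\lambda e^\Psi)}{w_k}\le g_{n_-}e^{\Psi(0)}+\sum_ng_n\,\nu_n\Big(e^\Psi\big(C_A-cR+C\mu R+C\mu\langle R\rangle_n\big)\Big).
\]
Since $\Psi$ and $e^\Psi$ are positively correlated, $\langle R\rangle_n\langle e^\Psi\rangle_n\le\varepsilon^{-3}\langle Re^\Psi\rangle_n$. For small $\mu$ we may therefore replace the inner bracket by $C_A-cR/2$.

The function $e^\Psi(C_A-cR/2)$ is bounded above by a constant depending on $A$, and $\sum_ng_n\nu_n(1)\le1/\lambda_0$. Also $g_{n_-}e^{\Psi(0)}\le e^{\Psi(0)}/w_{n_-}\le1$ by \eqref{eq:crude}. The claim follows because $\lambda\ge\lambda_0$ and $w_k\le C\nu_k(1)$.
\end{proof}

On the levels $n_-/2\le n<n_+$ define $I$ by $I_{n_-}=0$ and
\[
I_n-I_{n-1}=\ln\frac{\hat p_n^-\,p_n^+}{\hat p_n^+\,p_n^-}=O_A(1/N).
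\]
After linear interpolation, $I(m)$ is Lipschitz uniformly in $N$. By \eqref{eq:w}, $w_n/w_n^0$ is, up to a factor $1+O_A(1/N)$, an average of $e^{I_j-I_n}$ with weights $\pi_j$. Hence $w_n\le C_Aw_n^0$ on these levels, and for each $\delta>0$
\begin{equation}\label{eq:ratio}
w_n=w_n^0\,e^{I(0)-I(m)+o(1)}\quad\text{uniformly for }n\ge n_-/2,\ m\le-\delta .
\end{equation}

The weights $w_n^0$ are exponentially concentrated at $m=-m_0$. Below $n_-/2$ we have $\hat p_{n+1}^-\le\hat p_n^+$ for small $\mu$, so $w_n\le w_{n+1}$ by \eqref{eq:flux}. Thus the $w_n$ are also concentrated at $-m_0$, and $\nu(\lambda)=\lambda_0\tP\,e^{I(0)+o(1)}$.

Dynkin's formula for $\bar x$ reads
\[
\mathbb E\,\bar x(T)-\bar x(0)=\frac1N\sum_nw_n(\hat p_n^++\hat p_n^-)-\frac b\mu\big(\nu(\lambda)-\lambda_0\tH\big).
\]
The left side is $o(\nu(\lambda))$ by \eqref{eq:tail} and Jensen's inequality. The first term on the right is $\tfrac12(1-m_0^2+o(1))\,\nu(\lambda)$. So $\nu(\lambda)=\tilde\lambda\tH(1+o(1))$, and
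\begin{equation}\label{eq:reduced}
\frac{\tP}{\tH}=\frac{\tilde\lambda}{\lambda_0}\,e^{-I(0)+o(1)} .
\end{equation}
It remains to calculate $I(0)$.

\subsection{Motion along the transition trajectory}

From now on $m\in(-m_0,0)$, and $o(1)$ is uniform on compact subintervals. Let $h_n=\sum_{j=n_-}^{n-1}\pi_j$, which is harmonic for the Poisson game. Summing a geometric series gives $h_n=(1+o(1))\,\pi_np_n^+/(p_n^--p_n^+)$.

Let $\Lu$ be the operator $\LL^\alpha$ obtained from \eqref{eq:doob} with $g=h$. It has
\[
\alpha(s)=\frac{(1+s\theta)(1-sm)}{2(1+sm)}+o(1),
\]
which is admissible, and
\begin{equation}\label{eq:kappa}
\eta-\kappa m=v+o(1),\qquad \kappa-\eta m=a+o(1).
\end{equation}
By \eqref{eq:rates},
\[
V:=\frac{\LL h}{h}=-\mu q\Big(\frac{v}{1-m^2}+o(1)\Big).
\]
Put $\tilde\nu=h\nu/h_{n_+}$. Since $w_n^0p_n^+=(h_{n_+}-h_n)/\pi_n$, equation \eqref{eq:ratio} gives
\begin{equation}\label{eq:marginal}
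\tilde\nu_n(\lambda)=\frac{2}{Nv}\,e^{I(0)-I(m)+o(1)} .
\end{equation}
If $\Phi$ vanishes outside a compact subinterval of $(-m_0,0)$, Dynkin's formula for $h\Phi$ gives
\begin{equation}\label{eq:weak}
\tilde\nu\big((\Lu+V)\Phi\big)=0 .
\end{equation}

Call an observable \emph{tame} if on each compact subinterval it is bounded by a polynomial in $R$ that does not depend on $N$. Call it \emph{negligible} if, in addition, its $L^1(\tilde\nu)$ norm on each such subinterval tends to zero. We write $X\approx X'$ when $X-X'$ is negligible.

By Lemma~\ref{lem:moment}, \eqref{eq:marginal} and H\"older's inequality, a negligible observable stays negligible when multiplied by a tame one or when its modulus is raised to a positive power. Its product with $e^{\Psi/2}$ has vanishing integral on compact subintervals. Write $\Gamma(X)=\sum_i(\Delta_iX)^2$, and note that $\max_ir_i$ and $\Gamma(\Psi)$ are tame. For a smooth function $\chi(m)$ we have $\Gamma(\chi)\approx0$ and $\Lu\chi\approx\lambda v\chi'$.

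\begin{lemma}\label{lem:transport}
Let $|X|$ be bounded by one fixed polynomial in $R$ on all of $(-m_0,0)$. Suppose that $\Gamma(X)\approx0$ and that $\Lu X\approx-\gamma X$, where $\gamma$ is tame and $\gamma\ge c$. Then $X\approx0$.
\end{lemma}

\begin{proof}
Let $\Phi=X^{2j}e^{\Psi/2}$ for a large integer $j$. By Lemma~\ref{lem:lyap} and $|V|\le C\mu R$, we have $(\Lu+V)e^{\Psi/2}\le C_Ae^{\Psi/2}$. The second-order terms in $X$ are bounded by a tame multiple of $\Gamma(X)$. By the Cauchy--Schwarz inequality, the cross terms in the product rule contain a factor $\Gamma(X)^{1/2}$ or $\Gamma(\chi)^{1/2}$. Thus, for smooth compactly supported $\chi\ge0$, \eqref{eq:weak} gives
\[
(2jc-C_A)\,\tilde\nu(\chi\Phi)\le\tilde\nu(\lambda v\chi'\Phi)+o(1),
\]
where $C_A$ does not depend on $j$ or $\chi$.

Take $\chi=(m+m_0)\,\chi_0\big((m+m_0)/\delta\big)\,\chi_1(m)$. Here $\chi_0$ increases from $0$ to $1$ on $[1,2]$. The factor $\chi_1$ is nonincreasing, equals one up to the right end of a given compact subinterval, and vanishes near $m=0$.

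Since $v\le C(m+m_0)$, we have $v\chi'\le C\chi+C\delta\,1_{\delta\le m+m_0\le2\delta}$. Since $v'(-m_0)>0$, \eqref{eq:marginal} and Lemma~\ref{lem:moment} bound the upper limit of the integral of $\Phi$ over this strip uniformly in $\delta$. Using \eqref{eq:R} to bound $\lambda$, and fixing $j$ large, we get $\limsup_N\tilde\nu(\chi\Phi)\le{\rm const}\cdot\delta$. Let $\delta\to0$.
\end{proof}

We apply this to the activity and to the cubic forms $\CC(y,y')=\sum_j\sigma_jy_jy_j'$. In the next lemma $d$ and $d'$ stand for deterministic vectors with all entries at most $N^{-1/2}$ in modulus.

\begin{lemma}\label{lem:small}
\begin{itemize}
\item[(a)] $\lambda\approx\ell(m)$, and $\CC(d,d')\approx0$ uniformly in $d,d'$.
\item[(b)] Let $y$ and $y'$ each have the form $c_1u+c_2z+B\phi$, with $c_1$, $c_2$ and $|\phi|$ tame. Then $|y|_\infty\approx0$ and $\CC(y,y')\approx0$.
\end{itemize}
\end{lemma}

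\begin{proof}
\emph{Activity.} By \eqref{eq:r} and \eqref{eq:kappa}, $\Lu\lambda\approx b\lambda_0-(b-\mu a/2)\lambda$. By \eqref{eq:traj}, $\Lu\ell\approx\lambda(b\lambda_0/\ell-b+\mu a/2)$. So $X=\lambda-\ell$ satisfies $\Lu X\approx-(b\lambda_0/\ell)X$. Its jumps are of order $1/N$, and Lemma~\ref{lem:transport} applies.

\emph{Maximum norms.} By \eqref{eq:r},
\begin{equation}\label{eq:uz}
\Lu u=-\lambda\kappa u+B\phi_1,\qquad \Lu z=-bz-\tfrac12\lambda\eta u+B\phi_2,
\end{equation}
with $|\phi_1|,|\phi_2|\le C|z|$. For any $\phi$ we have $|B\phi|_\infty\le(A/N)^{1/2}|\phi|$.

Let $X=\sum_ju_j^4$. Its jumps are bounded by a tame multiple of $1/N$, and their parts nonlinear in $\Delta_iu$ by a tame multiple of $1/N^2$. Hence $\Gamma(X)\approx0$ and $\Lu X\approx-4\lambda\kappa X$, so $|u|_\infty\approx0$. For $X=\sum_jz_j^4$ the same argument, now using $|u|_\infty\approx0$, gives $\Lu X\approx-4bX$. So $|z|_\infty\approx0$, and $|y|_\infty\approx0$ in (b).

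\emph{Cubic forms.} Give rank $0$ to the vectors $d$, rank $1$ to $u$ and rank $2$ to $z$. We show by induction on the total rank that $X=\CC(y,y')\approx0$ for these three kinds of vectors. The sequences $d$ are arbitrary, so each statement holds uniformly in $d$.

Each $\sqrt N\,Be_i/A$ has rank $0$. Averaging over $i$, the statement for $\CC(d,y)$ implies
\begin{equation}\label{eq:av1}
|B(\sigma y)|^2=\sum_i\CC(Be_i,y)^2\approx0,
\end{equation}
and the statement for $\CC(d,d')$ implies
\begin{equation}\label{eq:av2}
\sum_i|\CC(Be_i,Be_i)|\approx0,\qquad \sum_{i,j}\CC(Be_i,Be_j)^2\approx0 .
\end{equation}
Write $\Delta_iy=\iota_iBe_i$ and $\Delta_iy'=\iota_i'Be_i$, where the coefficient is $0$, $-2s_i$ or $1$ according to the rank. Then
\[
\Delta_iX=-2s_i\big(\Pi(yy')\big)_i+\iota_i\CC(Be_i,y')+\iota_i'\CC(y,Be_i)+\iota_i\iota_i'\CC(Be_i,Be_i)+\epsilon_i .
\]
The remainder $\epsilon_i$ collects the terms containing both $\Delta_i\sigma$ and another increment. The sum $\sum_i|\epsilon_i|$ is at most a tame multiple of $N^{-1/2}$. Now $|yy'|\le|y|_\infty|y'|\approx0$, and the other terms have lower rank whenever they are present. So $\Gamma(X)\approx0$, and by \eqref{eq:r}
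\[
\Lu X\approx-\lambda\kappa X+\CC(\Lu y,y')+\CC(y,\Lu y').
\]
Insert \eqref{eq:uz}. This produces further negative multiples of $X$, forms of lower rank, and terms such as $\phi_1\cdot B(\sigma y')$, which are negligible by \eqref{eq:av1} in lower rank. Lemma~\ref{lem:transport} completes the induction.

Finally, $\CC(B\phi,y)\approx0$ for $y=u,z$ by \eqref{eq:av1}, and $\CC(B\phi,B\phi')\approx0$ by \eqref{eq:av2}. This proves (b).
\end{proof}

\subsection{Pre-exponential factor}

Lemma~\ref{lem:small} removes the nonlinear terms from the motion of $Z=(\sigma,z)$. What remains splits over the eigenvalues $\omega$ of $B$. Along the trajectory \eqref{eq:traj}, define the drift, noise and potential matrices
\begin{gather*}
H=\begin{pmatrix}-\ell\kappa&\mu v\\-\omega\ell\eta/2&-b+\omega\mu a/2\end{pmatrix},\qquad
D=\ell\begin{pmatrix}2a&\omega v\\\omega v&\omega^2a/2\end{pmatrix},\\
M=-\frac{\mu v}{1-m^2}\begin{pmatrix}0&1\\1&0\end{pmatrix}.
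\end{gather*}
Here $\kappa=(a+mv)/(1-m^2)$ and $\eta=(v+ma)/(1-m^2)$ are the limits given by \eqref{eq:kappa}. For complex $|\omega|\le2$ we need symmetric solutions of
\begin{align}
\dot P&=-H^{\top}P-PH-PDP-M,\label{eq:P}\\
\dot\Sigma&=H\Sigma+\Sigma H^{\top}+D+\Sigma M\Sigma .\label{eq:Sigma}
\end{align}

\emph{Solution of \eqref{eq:P}.} Up to $O(\mu)$, the matrix $H$ is triangular with diagonal entries at most $-c$. So its propagator satisfies $\|U(t',t)\|\le Ce^{-c(t'-t)}$ for $t'\ge t$. We solve
\[
P(t)=\int_t^\infty U(t',t)^{\top}(M+PDP)(t')\,U(t',t)\,dt'
\]
by contraction, among functions that vanish as $t\to\pm\infty$ uniformly in $\omega$. This is possible because $M=O(\mu)$ and $M$ vanishes at both ends. The solution is analytic in $\omega$ and
\begin{equation}\label{eq:Psmall}
P_*(t):=\sup_{|\omega|\le2}\|P(t,\omega)\|\le C\mu,\qquad P_*(\pm\infty)=0 .
\end{equation}
At $\omega=0$ we have $\dot P_{11}=2\ell\kappa P_{11}-2\ell aP_{11}^2$, whose only small bounded solution is $P_{11}=0$.

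\emph{Solution of \eqref{eq:Sigma}.} We take
\[
\Sigma_{11}=1-m^2,\qquad \Sigma_{12}=(1-m^2)\,\omega f_{\mu\omega}.
\]
Since $H_{12}+M_{12}\Sigma_{11}=0$, the $(1,1)$ equation reduces to $\dot m=\ell v$, and $\Sigma_{22}$ drops out of the $(1,2)$ equation. The latter becomes \eqref{eq:f} by the identities
\[
\kappa-\frac{2mv}{1-m^2}=1,\qquad v-ma=|\theta|(1-m^2).
\]
The $(2,2)$ equation is linear in $\Sigma_{22}$ with coefficient $-2b+O(\mu)$. It has a unique bounded solution, which is analytic in $\omega$ and vanishes at $\omega=0$.

For $\Omega=1-\Sigma P$, equations \eqref{eq:P} and \eqref{eq:Sigma} give
\[
\dot\Omega=H\Omega-\Omega H-\Omega DP+\Sigma M\Omega .
\]
Hence $\partial_t\ln\det\Omega=\tr(M\Sigma)-\tr(DP)$. It follows that
\[
E(t,\omega)=-\mu\omega\int_{-\infty}^tv\,f_{\mu\omega}\,dt'-\tfrac12\ln\det\Omega
\]
satisfies $\dot E=\frac12\tr(DP)$ and $E(t,0)=0$.

We have $|\tr B|\le A$ and $\tr B^2\le A$. So a function analytic in $|\omega|<2$ and vanishing at zero has its sum over the spectrum of $B$ bounded by $C_A$ times its supremum. Therefore $E_N(t)=\sum_{k\ge2}E(t,\omega_k)$ is bounded uniformly in $N$, and so are its derivatives on compact sets. Uniformly in $N$,
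\begin{equation}\label{eq:Elim}
E_N(t)\to0\quad(t\to-\infty),\qquad E_N(t)\to-\sum_{k\ge2}F(\omega_k)\quad(t\to+\infty).
\end{equation}

\emph{The test function.} Substitute $B$ for $\omega$, and evaluate $P$ at the time that corresponds to the current value of $m$. Put
\[
Q=\tfrac12Z\cdot PZ=\tfrac12\sigma\cdot P_{11}\sigma+\sigma\cdot P_{12}z+\tfrac12z\cdot P_{22}z .
\]
Because $P_{11}$ vanishes at $\omega=0$, we have $|Q|\le CP_*\,(|q_1|+|q|+|u|^2+|z|^2)$. Thus $Q$ is tame, and in the same way so are its derivatives in $m$ at fixed $Z$. By \eqref{eq:Psmall}, for small $\mu$,
\begin{equation}\label{eq:Qbound}
|Q|\le CP_*R\le\Psi/2\qquad\text{whenever }|z|_\infty\le2 .
\end{equation}

The jumps of $Q$ are
\[
\Delta_iQ=-2s_iy_i+y_i'+j_i-\frac{2s_i}{N}\,\partial_mQ+\epsilon_i,\qquad \sum_i|\epsilon_i|\approx0,
\]
where
\begin{gather*}
y=P_{11}\sigma+P_{12}z,\qquad y'=B(P_{12}\sigma+P_{22}z),\\
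j_i=2(P_{11})_{ii}-2s_i(BP_{12})_{ii}+\tfrac12(B^2P_{22})_{ii}.
\end{gather*}
The vectors $y,y'$ are orthogonal to $\one$. Expanding $P$ at $\omega=0$ shows that they have the form required in Lemma~\ref{lem:small}(b).

Each matrix in $j_i$ is a multiple of $B$ plus a matrix $BB'B$ with $B'$ bounded, so its entries are $O_A(1/N)$. By Lemma~\ref{lem:small}(a), the sum of its diagonal entries weighted by $\sigma_i$ is negligible. This sum is uniformly Lipschitz in the time argument of $P$, so that dependence is handled by a finite grid.

By \eqref{eq:r} and \eqref{eq:kappa},
\[
r_i=\tfrac12(\lambda+\mu z_i)(a-\eta\sigma_i),\qquad -2s_ir_i=(\lambda+\mu z_i)(v-\kappa\sigma_i),
\]
up to changes $o(1)$ in the four coefficients that do not depend on $i$. Lemma~\ref{lem:small} now gives
\begin{align*}
\sum_ir_i(-2s_iy_i+y_i')&\approx y\cdot(-\ell\kappa\sigma+\mu vz)+\tfrac12y'\cdot(-\ell\eta\sigma+\mu az),\\
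\sum_ir_ij_i&\approx\ell\,\tr\big(aP_{11}+vBP_{12}+\tfrac14aB^2P_{22}\big)=\dot E_N,\\
-\sum_ir_i\frac{2s_i}{N}\,\partial_mQ&\approx\ell v\,\partial_mQ=\tfrac12Z\cdot\dot PZ,\\
\sum_ir_i(\Delta_iQ)^2&\approx\ell\big(2a|y|^2+2v\,y\cdot y'+\tfrac12a|y'|^2\big)=Z\cdot PDPZ .
\end{align*}
Adding the decay term $-b\,z\cdot(P_{12}\sigma+P_{22}z)$ to the first line gives $PZ\cdot HZ$. Also $V\approx\frac12Z\cdot MZ$. By \eqref{eq:P} all the quadratic terms cancel:
\begin{equation}\label{eq:cancel}
\Lu Q+\tfrac12\sum_ir_i(\Delta_iQ)^2+V\approx\dot E_N\approx\Lu E_N .
\end{equation}
Moreover $\sum_ir_i|\Delta_iQ|^3\approx0$, because $\max_i|\Delta_iQ|\approx0$ and $\Gamma(Q)$ is tame.

Let $\vartheta\in[0,1]$ be a smooth function of $\sum_jz_j^4$, equal to one on $[0,\frac12]$ and zero on $[1,\infty)$. By the proof of Lemma~\ref{lem:small}, the observables $1-\vartheta$, $\Lu\vartheta$ and $\Gamma(\vartheta)$ are negligible. The bound \eqref{eq:Qbound} holds within one jump of the support of $\vartheta$.

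Insert $\Phi=\chi(m)\,\vartheta\,e^{Q-E_N}$ into \eqref{eq:weak}, with $\chi$ smooth and compactly supported. Expand the exponential to second order and use \eqref{eq:cancel}. Every error is bounded by a negligible multiple of $e^{\Psi/2}$, and we are left with
\begin{equation}\label{eq:last}
\tilde\nu\big(\lambda v\chi'\,\vartheta\,e^{Q-E_N}\big)\to0 .
\end{equation}

Let $\chi$ increase from $0$ to $1$ within distance $\delta$ of $-m_0$, stay equal to one, and decrease to $0$ within distance $\delta$ of $m=0$. By \eqref{eq:Qbound},
\[
|\vartheta e^Q-1|\le CP_*Re^{\Psi/2}+(1-\vartheta).
\]
On the support of $\chi'$, $P_*$ tends to zero with $\delta$. Lemma~\ref{lem:moment}, \eqref{eq:marginal} and \eqref{eq:last} therefore give
\[
\lim_{\delta\to0}\ \limsup_{N\to\infty}\ \Big|\int_{-m_0}^0\chi'(m)\,e^{I(0)-I(m)-E_N}\,dm\Big|=0 .
\]
Recall that $I$ is uniformly Lipschitz with $I(-m_0)=o(1)$. By \eqref{eq:Elim}, in this double limit the left end contributes $e^{I(0)}$ and the right end contributes $-\exp\sum_{k\ge2}F(\omega_k)$. Both exponents are bounded, so
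\[
I(0)=\sum_{k\ge2}F(\omega_k)+o(1).
\]
Together with \eqref{eq:reduced}, this proves Theorem~\ref{th:main}. \qed

\section{Conclusions}

For weak spillover on dense regular undirected networks, the effect on the transition time splits into two factors. The first is the equilibrium activity identified in \cite{ALS23}. The second accumulates along the whole ascent to the saddle. By \eqref{eq:rates}, it comes from the correlation $q$ between an agent's strategy and that agent's excess activity. When the agents in the minority are the more active ones, they return to the majority sooner and the ascent is hindered. Each step changes only by a relative amount of order $1/N$, but the ascent takes of order $N$ steps.

This second factor can improve the acceleration by at most $e^{F'(0)}$, and the complete graph without loops attains this value. It can also outweigh the gain in activity by any constant factor. The equilibrium activity alone therefore does not determine the transition time on a network, or even whether spillover makes the transition faster or slower.

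The threshold $\mu_0$ has not been made explicit, and the proof covers only a part of the ``calm'' mode $\mu<2b$ of \cite{ALS23}. It would be interesting to know whether \eqref{eq:main} holds throughout that mode, and how it changes when the payoffs also follow the network.

\end{document}
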